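# Optimal Dead Areas Need Not Be Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate dead band policy leaves a process alone while its predicted deviations from target stay in a "dead area". Del Castillo and Göb (2019) ask that this area be convex. We show that the optimal area can violate this requirement, although the predicted deviations form a driftless Gaussian random walk and the off-target cost is quadratic. For $d$ equally weighted responses with a fixed common correlation $\rho\in(0,1)$, convexity is lost, as $d\to\infty$, at the relative adjustment cost $1-\rho+(\theta^*+o(1))d^{-1/4}$, with $\theta^*$ explicit. The area is convex below this threshold and non-convex at all larger costs of order $o(d^2)$. For any fixed nonsingular model, the optimal area is convex when the cost is small enough or large enough, and it is an ellipsoid only in the isotropic case. Convexity for two responses at intermediate costs remains open.

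## 1. Introduction.

When each adjustment of a drifting process carries a fixed charge, it pays to wait until the forecast has left an interval around the target. This is the dead band policy of Box and Jenkins (1963). Del Castillo and Göb (2019) carried it over to two correlated responses, where a shape must be chosen as well as a size. They require a symmetric, convex and simple dead area, conjecture that a circle is the best of their three candidates, and compute with a rotated square. Convexity looks like the harmless part of this list. If two forecasts do not justify an adjustment, could their average do so?

Related work suggests that it could not. Under continuous monitoring the optimal area is an ellipsoid, in every dimension and at every cost; see Henningsson (2012) and Thelander Andrén et al. (2017, Theorem 3). Altarovici et al. (2015) obtain such ellipsoids for small fixed transaction costs. Thelander Andrén et al. find non-convex regions numerically, but in a system whose drift strongly couples the states. In discrete time, optimal rules are characterized by dynamic programming in Crowder (1992), Xu and Hespanha (2004) and Soleymani et al. (2021). Christensen et al. (2019) prove that the continuation set of a quadratic Brownian stopping problem is star-shaped. We know of no earlier result deciding convexity for the Gaussian random walk.

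The present paper shows that the average of two acceptable forecasts can call for an adjustment. For many equicorrelated responses, it also finds the cost at which this begins. We borrow an observation from the continuous-time menu cost model of Alvarez and Lippi (2014): a sum of many squared deviations behaves like a clock. The new point is that in discrete time this clock counts whole periods. Each further period that becomes worth waiting for puts a dent in the dead area.

Sections 2 and 3 give the model and its optimal policy. Section 4 treats circles and ellipsoids, and Section 5 treats small and large costs. The main result is stated in Section 6 and proved in Sections 7 and 8. Section 9 contains an example and the remaining questions. The appendix holds the proof for large costs.

## 2. The Model and the Standardized Loss Function.

Let $d\ge2$ responses be disturbed by a Gaussian vector IMA(1,1) process, and let each adjustment cancel the current forecast. As in Del Castillo and Göb (2019, Section 5), the standardized predicted deviations after an adjustment form a random walk $U_n$ with $U_0=0$. Its steps are centered normal with a nonsingular correlation matrix. If the next adjustment occurs at time $N$, the standardized loss per time unit is

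$$L(N)=\frac{C+E\sum_{n=0}^{N-1}\sum_l p_lU_{n,l}^2}{E[N]} .$$

The weights $p_l>0$ sum to one, and $C>0$ is the relative adjustment cost, written $C'$ in that paper. We admit all stopping times $N\ge1$ of finite mean, and impose no upper limit on the adjustment interval. A dead area is a Borel set, and its policy adjusts at the first $n\ge1$ at which the walk is outside it.

A linear change of coordinates, which does not affect convexity, turns $U_n$ into a walk $X_n$ with standard normal steps $\xi$. The off-target cost becomes

$$q(x)=\sum_i a_ix_i^2,\qquad a_i>0,\qquad \sum_i a_i=1 .$$

We write $Pg(x)=E[g(x+\xi)]$, and $\varphi$ for the standard normal density. The operator $P$ preserves the class of functions that are even in each $x_i$ and nonincreasing in each $|x_i|$. The letter $c$ denotes positive constants that may change from line to line.

## 3. The Optimum Dead Area.

This section is standard dynamic programming, included to fix the facts that we need. For a real number $\lambda$ let $f=\lambda-q$, and define

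$$V(x)=\sup_{\tau\ge0}E_x\sum_{n<\tau}f(X_n),\qquad W(x)=\sup_{\tau\ge1}E_x\sum_{n<\tau}f(X_n), \tag{1}$$

the suprema being over bounded stopping times.

To bound $V$ we use the quartic that solves Henningsson's continuous-time problem. By the intermediate value theorem there are $M_i>0$ with $a_i=4M_i^2+2\nu M_i$, where $\nu=\sum M_i$. Put

$$M=\operatorname{diag}(M_i),\quad Y(x)=x'Mx,\quad r=\frac{\lambda+\nu^2+2\sum M_i^2}{2\nu},\quad Q=(Y-r)^2 .$$

A direct calculation gives $Q-PQ=f$. Hence the expectation in (1) equals $Q(x)-E_xQ(X_\tau)$. Since $Y(X_n)$ is a submartingale, Jensen's inequality shows that this is at most zero when $Y(x)\ge r$. Thus

$$0\le V\le(r-Y)_+^2 . \tag{2}$$

The finite horizon values $V_0=0$, $V_{n+1}=(f+PV_n)_+$ increase to $V$. Therefore

$$V=W_+,\qquad W=f+PV,$$

and $V$ and $PV$ are even in each $x_i$ and nonincreasing in each $|x_i|$. The function $W$ is real analytic, and

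$$x_i\,\partial_iW\le-2a_ix_i^2 . \tag{3}$$

As a function of $\lambda$, $V(0)$ is finite and convex, vanishes for $\lambda\le0$, and is at least $\lambda$. From now on $\lambda>0$ is the unique value with $V(0)=C$. We set

$$D^*=\{W>0\}.$$

By (2) and (3), $D^*$ is bounded and star-shaped, with smooth boundary $\{W=0\}$.

**3.1 Proposition.** *The minimum loss is $\lambda$. A dead area attains it if and only if it agrees with $D^*$ up to a null set. Moreover,*

$$\lambda\le\min(C,\sqrt{2C}),\qquad f_+\le V\le(C-q)_+ . \tag{4}$$

*Proof.* The function $V-PV=f+W_-$ is bounded. Optional stopping gives

$$(L(N)-\lambda)E[N]=E\,W_+(X_N)+E\sum_{n<N}W_-(X_n).$$

The right side is nonnegative, and it vanishes for $D^*$. Since $X_1$ has a positive density, it vanishes for no essentially different area.

We have $PV\le PV(0)=C-\lambda$. This gives $\lambda\le C$ and the bounds on $V$. The constant rule $N=\lceil\sqrt{2C}\rceil$ has loss $C/N+(N-1)/2\le\sqrt{2C}$. •

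The set $D^*$ is the interior of its closure. So if $D^*$ is not convex, then no convex dead area is optimal.

We record one more formula. Let $N^*$ be the adjustment time of $D^*$, and let $g$ be bounded on $D^*$. Since $\sup P1_{D^*}<1$, iteration shows that

$$g=F+P(1_{D^*}g)\quad\text{implies}\quad g(x)=E_x\sum_{n<N^*}F(X_n). \tag{5}$$

## 4. Circles and Ellipsoids.

The continuous-time explanation of convexity is not available in discrete time.

**4.1 Proposition.** *For every $C>0$, the area $D^*$ is an ellipsoid if and only if $a_1=\dots=a_d$.*

*Proof.* If the $a_i$ are equal, $W$ is rotation invariant and $D^*$ is a ball.

Conversely, suppose that $D^*$ is an ellipsoid. By symmetry it is $\{\sum x_i^2/b_i^2<1\}$. Since $V$ has compact support, $PV$ extends to an entire function on $\mathbb C^d$ with

$$|PV(z)|\le c\exp\Big(-\tfrac12\operatorname{Re}\sum z_i^2+c|z|\Big).$$

By analytic continuation, $W$ vanishes at $z(t)=b_i\cosh t\;e_i+\sqrt{-1}\,b_j\sinh t\;e_j$ for $i\ne j$. If $b_i>b_j$, the bound gives $PV(z(t))\to0$ as $t\to\infty$. Hence

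$$f(z(t))=\lambda-a_ib_i^2-(a_ib_i^2-a_jb_j^2)\sinh^2t\to0 .$$

This forces $f(b_ie_i)=0$ and so $PV(b_ie_i)=0$, which is impossible. Thus $D^*$ is a ball.

It follows that $g=(x_i\partial_j-x_j\partial_i)W$ vanishes on $\partial D^*$. Rotations commute with $P$, so (5) holds with $F=2(a_i-a_j)x_ix_j$. Consider the functions that are odd in $x_i$, odd in $x_j$, and nonnegative where $x_ix_j>0$. This class is preserved by multiplication by $1_{D^*}$. It is also preserved by $P$, because $\varphi(a-b)>\varphi(a+b)$ for $a,b>0$. If $a_i>a_j$, then (5) gives $g\ge F>0$ wherever $x_ix_j>0$, a contradiction. •

Del Castillo and Göb require the dead area to be invariant under exchange of the two standardized coordinates. The loss of such an area does not depend on the weights. The best one is therefore the optimum for $p_1=p_2=1/2$, where $a_{1,2}=(1\pm\rho)/2$ and $\rho$ is the correlation. It is a circle when $\rho=0$, and otherwise it is not even an ellipse. We do not rank their three particular candidates when $\rho\ne0$.

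## 5. Small and Large Adjustment Costs.

**5.1 Theorem.** *Fix $d$ and $a_1,\dots,a_d>0$.*

**(a)** *If $C^2\Pr(q(\xi)<C)<2\min_ia_i^2$, then $D^*$ is convex.*

**(b)** *There is a number $C_0$, depending on $d$ and the $a_i$, such that $D^*$ is convex for all $C\ge C_0$.*

*Proof of assertion (a).* Let $e$ be a unit vector. By (4) and the Cauchy–Schwarz inequality,

$$\partial_e^2PV(x)=E\big[V(x+\xi)((e'\xi)^2-1)\big]\le C\sqrt{2\Pr(q(x+\xi)<C)} .$$

The probability is largest at $x=0$. Since $\partial_e^2f\le-2\min a_i$, the hypothesis makes $W$ concave. •

Assertion (b) is proved in the appendix.

## 6. Equicorrelated Responses.

From here through Section 9, all pairs of steps have the same correlation $\rho\in(0,1)$, and $p_l=1/d$. As above, equal weights are no restriction if the area must be invariant under permutations. Put

$$K=1-\rho,\qquad \varepsilon=K/d,\qquad \alpha=\rho+\varepsilon,\qquad m=d-1 .$$

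Then $x=(y,z)\in\mathbb R\times\mathbb R^m$, and

$$q=\alpha y^2+s^2,\qquad s^2=\varepsilon|z|^2 .$$

In the original coordinates, $\sqrt\alpha\,y$ is the mean $\bar U$ of the predicted deviations, and $s^2=d^{-1}\sum_l(U_l-\bar U)^2$ is their variance.

The function $W$ depends only on $|y|$ and $s$, and decreases in both. The optimal policy thus waits while $|\bar U|<\Lambda(s)$, for some adjustment limit $\Lambda$. The area $D^*$ is convex exactly when its planar section in the variables $(y,s)$, with $s$ signed, is convex.

For a standard normal variable $G$, define

$$k(t)=E\big[(t+G)^{-1/2};\ t+G>0\big],\qquad k^*=\max_t k(t),\qquad
\theta^*=\frac{\sqrt{\rho K}}{2^{3/4}\,k^*\,\varphi(\sqrt{K/\rho})} .$$

The maximum exists because $k$ is continuous and vanishes at $\pm\infty$. Numerically, $k^*\approx1.02$.

**6.1 Theorem.** *Fix $\rho\in(0,1)$. Let the equally weighted, equicorrelated model in dimension $d$ have relative adjustment cost $C_d>0$, and put $\theta_d=d^{1/4}(C_d-K)$.*

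**(a)** *If $\limsup\theta_d<\theta^*$, then $D^*$ is convex for all large $d$.*

**(b)** *If $\liminf\theta_d>\theta^*$ and $C_d=o(d^2)$, then $D^*$ is non-convex for all large $d$.*

**(c)** *If $C_d=C>K$ is fixed, the minimum loss converges to a limit $\lambda_\infty>K$ with $\lambda_\infty\ge\sqrt{K^2+2KC}-K$. Let $j$ be an integer with $1\le j<\lambda_\infty/K$, and let $I$ be an open interval containing $\sqrt{\lambda_\infty-jK}$. Then for all large $d$, the limit $\Lambda$ fails to be concave on $I\cap\{\Lambda>0\}$.*

By passing to subsequences, we may assume in the proof that $C_d$, $\theta_d$ and the minimum loss $\lambda_d$ have limits $C_\infty$, $\theta$ and $\lambda_\infty$, possibly infinite.

If $C_\infty<K$, then $\Pr(q(\xi)<C_d)\le\Pr(K\chi^2_d/d<C_d)$ is exponentially small in $d$. Since $\min a_i=K/d$, Theorem 5.1(a) gives convexity. Section 7 treats $C_\infty>K$, and Section 8 treats $C_\infty=K$.

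## 7. The Limit Problem and Its Dents.

Assume $C_\infty>K$ and $C_d=o(d^2)$. By (4), $\lambda_d=o(d)$. We replace $s$ by the coordinate $\mu=\lambda_d-s^2$ and write $W=W_d(y,\mu)$. The running reward is then $f=\mu-\alpha y^2$.

As $d$ grows, $\mu$ becomes a clock that falls by $K$ in each period. Accordingly, for a univariate standard Gaussian walk $y_n$, let

$$w(y,\mu)=\sup_{\tau\ge1}E_y\sum_{n<\tau}(\mu-nK-\rho y_n^2).$$

Terms with $nK\ge\mu$ are nonpositive, so this problem has a finite horizon. Backward induction gives

$$w(y,\mu)=\mu-\rho y^2+E\,w_+(y+G,\mu-K).$$

It also shows that the value is unchanged if $\tau$ may depend on the independent walk $z_n$. The function $w$ is continuous and strictly increasing in $\mu$. The function $w+\rho y^2$ is even in $y$ and nonincreasing in $|y|$.

**7.1 Proposition.** *If $\lambda_d=o(d)$, then $W_d-w\to0$ uniformly over $(y,\mu)$ in any bounded set, subject to $\mu\le\lambda_d$.*

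*Proof.* Let $\mu_n=\lambda_d-\varepsilon|z_n|^2$. Then

$$E\mu_n=\mu-nK+n\varepsilon,\qquad \operatorname{Var}\mu_n=4n\varepsilon(\lambda_d-\mu)+2n^2m\varepsilon^2 .$$

For fixed $n$ the variance tends to zero. For any integer $J\ge\max(1,\mu/K)$,

$$|W_d-w|\le\sum_{n<J}E\,\big|\mu_n-\mu+nK-\varepsilon y_n^2\big|+\sum_{n\ge J}E(\mu_n)_+ .$$

The first sum tends to zero for fixed $J$. For the second, let $m\ge\max(8,4\lambda_d)$. A Gaussian integral and the inequality $t/(1+t)\le\log(1+t)$ give

$$Ee^{\mu_n}=(1+2n\varepsilon)^{-m/2}\exp\frac{\mu+2n\varepsilon\lambda_d}{1+2n\varepsilon}
\le e^{\mu_+}(1+2n\varepsilon)^{-m/4}\le \frac{e^{\mu_+}}{(1+nK/8)^{2}} .$$

So the second sum is uniformly small for large $J$. •

If $\lambda_\infty$ is finite, the identity $C_d=W_d(0,\lambda_d)$ gives $C_\infty=w(0,\lambda_\infty)$, which determines $\lambda_\infty$. Since $w(0,\mu)=\mu$ for $\mu\le K$, we have $\lambda_\infty>K$. The other bound in Theorem 6.1(c) follows from

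$$w(0,\mu)\le\sum_{n\ge0}(\mu-nK)_+\le\mu+\frac{\mu^2}{2K}\qquad(\mu\ge0).$$

Now fix $j\ge1$ with $jK<\lambda_\infty\le\infty$. There is a unique $b>0$ with $w(b,jK)=0$, and

$$w(b+v,jK)\le-2\rho bv\qquad\text{for }v\ge0. \tag{6}$$

An optimal rule from $(b,jK)$ is

$$\tau=\min\{n\ge1:\ w(y_n,(j-n)K)\le0\}\le j .$$

The event $\{\tau=j\}$ is determined before the $j$th step. It has positive probability because $w(0,\mu)>0$ for $\mu>0$. On this event $y_j$ therefore has a continuous, strictly positive density.

From the nearby state $(b+v,jK+\delta)$, use the same rule as a function of the steps, with one exception. If $\tau=j$ and $\rho(y_j+v)^2<\delta$, wait one more period. For $|v|,|\delta|\le1$ the exception earns

$$E\big[(\delta-\rho(y_j+v)^2)_+;\ \tau=j\big]\ge c_j\delta_+^{3/2},$$

with $c_j>0$. Writing $A_0=E\tau$ and $A_1=E\sum_{n<\tau}y_n$, we obtain

$$w(b+v,jK+\delta)\ge A_0(\delta-\rho v^2)-2\rho A_1v+c_j\delta_+^{3/2}. \tag{7}$$

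Comparing (6) with (7) at $\delta=0$, as $v\downarrow0$, shows that $A_1\ge b>0$.

The gain of order $\delta^{3/2}$ outweighs all second order terms, and this creates the dent. Put $\beta=A_0/(2\rho A_1)$, and choose $\gamma>0$ with $6\rho A_1\gamma<c_j$. By (7), for small $\delta>0$ the function $w$ is strictly positive at both points

$$\big(b+\beta\delta+3\gamma\delta^{3/2},\ jK+\delta\big),\qquad
\big(b-\beta\delta-\gamma\delta^{3/2},\ jK-\delta\big).$$

Represent them in $\mathbb R^d$ with their $z$ components on a common ray, so that $s_\pm=\sqrt{\lambda_d-jK\mp\delta}$. Their midpoint in $\mathbb R^d$ has $y=b+\gamma\delta^{3/2}$ and $\mu=jK+\delta_d$, where

$$0\le\delta_d=\frac{(s_--s_+)^2}{4}\le\frac{\delta^2}{2(\lambda_d-jK)} .$$

The horizon there is at most $j+1$. By (6), the value of $w$ at the midpoint is at most

$$-2\rho b\gamma\,\delta^{3/2}+(j+1)\delta_d .$$

For a fixed small $\delta$, this stays below a negative constant for all large $d$. By Proposition 7.1, the two points then lie in $D^*$ and their midpoint does not. Since $\delta$ may be arbitrarily small, this proves assertion (c), and also assertion (b) when $C_\infty>K$. •

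## 8. The Critical Adjustment Cost.

Assume now that $C=C_d\to K$. We compute the curvature of the boundary directly. Put $u=s^2$ and $\ell=\lambda_d-K$, and define

$$\Psi(y,t)=E\big(t-\alpha(y+G)^2\big)_+=\int_{\alpha v^2<t}(t-\alpha v^2)\varphi(v-y)\,dv .$$

Since $\Psi\le ct_+^{3/2}$, formula (4) gives

$$0\le C-\lambda_d=PV(0)\le E\,\Psi(0,C-\varepsilon\chi_m^2)\le c\big(|C-K|^{3/2}+d^{-3/4}\big).$$

Hence $\ell\to0$ and $d^{1/4}\ell\to\theta$.

**Reduction to two periods.** After one step, $u$ is replaced by $\varepsilon\chi^2_m(u/\varepsilon)$, a scaled noncentral chi-square variable. It is stochastically increasing in $u$ and has mean $u+K-\varepsilon$. Chernoff's bound gives two facts:

- From any $u$, the next value is below $K/2$ with probability $O(e^{-cd})$.
- From $u\ge K/2$, the next value is below $C$ with probability $O(e^{-cd})$.

By (4) and the second fact, $0\le V-f_+\le PV=O(e^{-cd})$ where $u\ge K/2$. By the first fact, $P[(V-f_+)^2]=O(e^{-cd})$ everywhere.

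Differentiating the Gaussian kernel and applying Cauchy–Schwarz shows that $P(V-f_+)$ and its first two derivatives are exponentially small. Passing from $z$ to $s$ costs only a power of $d$. Thus, with an error that tends to zero in $C^2$ in the variables $(y,s)$,

$$W=\lambda_d-\alpha y^2-s^2+g(y,s^2)+o(1),$$

where

$$g(y,u)=E\,\Psi(y,T_0),\qquad T_i=\lambda_d-\varepsilon\chi^2_{m+2i}(u/\varepsilon).$$

**Derivatives of $g$.** The densities $p_m(x;\kappa)$ of $\chi^2_m(\kappa)$ satisfy $\partial_\kappa p_m=-\partial_xp_{m+2}$, as their Laplace transforms show. Therefore

$$g_u=-E\,\Psi_t(y,T_1),\qquad g_{uu}=E\,\Psi_{tt}(y,T_2),$$

with

$$\Psi_{tt}(y,t)=\frac{\varphi(y+\sqrt{t/\alpha})+\varphi(y-\sqrt{t/\alpha})}{2\sqrt{\alpha t}}\;1_{\{t>0\}} . \tag{8}$$

For $t\le\lambda_d$, each of $\Psi,\Psi_y,\Psi_{yy},\Psi_t,\Psi_{ty}$ is bounded in absolute value by $c\sqrt{t_+}$. Also $E(T_i)_+\to0$ uniformly in $u\ge0$. Hence $g,g_y,g_{yy},g_u,g_{uy}$ tend to zero uniformly.

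On the boundary of the section we then have

$$\rho y^2+s^2=K+o(1),\qquad W_y=-2\rho y+o(1),\qquad W_s=-2s+o(1),$$

$$W_{yy}=-2\rho+o(1),\qquad W_{ys}=o(1),\qquad W_{ss}=-2+4ug_{uu}+o(1).$$

The second derivative of $W$ along the tangent vector $(W_s,-W_y)$ is thus, uniformly,

$$\mathcal N=W_{yy}W_s^2-2W_{ys}W_yW_s+W_{ss}W_y^2=-8\rho K+4ug_{uu}W_y^2+o(1). \tag{9}$$

The section is convex if $\mathcal N<0$ on its whole boundary. It is non-convex if $\mathcal N>0$ at some boundary point.

**The remaining term.** Put $\omega=K\sqrt{2/d}$ and $u_0=\ell_++d^{-1/3}$. In distribution,

$$T_2=\lambda_d-\varepsilon\chi^2_{m+3}-(\sqrt u+\sqrt\varepsilon\,G)^2, \tag{10}$$

with independent terms. The density of $\chi_n^2$ is $O(n^{-1/2})$, so the density of $T_2$ is at most $c/\omega$.

First let $u\ge u_0$. Then $\Pr(T_2>0)$ is at most its value at $u_0$. There $T_2$ has mean at most $-d^{-1/3}$, and its centered $L^p$ norms are $O(d^{-1/2})$. So the probability decays faster than every power of $d$. By (8) and Hölder's inequality,

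$$g_{uu}\le c\,E[T_2^{-3/4};T_2>0]^{2/3}\,\Pr(T_2>0)^{1/3}\to0 .$$

Thus $\mathcal N<0$ on this part of the boundary for large $d$.

Now let $u\le u_0$. Since $u_0\to0$, we have uniformly that $y^2\to K/\rho$ and that $T_2\to0$ in probability. By (10), $(T_2-\ell+u)/\omega$ converges in law to $G$, also uniformly, and its densities are uniformly bounded. The function $t^{-1/2}1_{\{t>0\}}$ is the sum of a bounded Lipschitz function and a function of arbitrarily small $L^1$ norm. Hence (8) gives, uniformly,

$$g_{uu}=\frac{\varphi(\sqrt{K/\rho})}{\sqrt{\rho\omega}}\left[k\Big(\frac{\ell-u}{\omega}\Big)+o(1)\right].$$

Inserting this and $W_y^2\to4\rho K$ into (9), we obtain

$$\frac{\mathcal N}{8\rho K}=-1+o(1)+\frac{d^{1/4}u}{\theta^*}\left[\frac{1}{k^*}\,k\Big(\frac{\ell-u}{\omega}\Big)+o(1)\right]. \tag{11}$$

If $\theta<\theta^*$, then $d^{1/4}u_0\to\theta_+<\theta^*$. So (11) is negative throughout, and $D^*$ is convex.

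If $\theta>\theta^*$, choose $t^*$ with $k(t^*)=k^*$, and take $u=\ell-t^*\omega=\ell(1+o(1))$. For large $d$ we have $0<u<\min(u_0,\lambda_d)$, so some boundary point has this value of $u$. There (11) is positive, and $D^*$ is not convex. This completes the proof of Theorem 6.1. •

## 9. An Example and Remaining Questions.

**Example.** Let $\rho=1/2$, so that $\theta^*\approx1.2$. At a fixed relative cost $C$, the optimal area is convex for all large $d$ if $C\le1/2$, and non-convex for all large $d$ if $C>1/2$. The costs from 1 to 1000 tabulated by Del Castillo and Göb all lie in the second range. At $C=100$, Theorem 6.1(c) gives at least 19 disjoint intervals on which the adjustment limit is not concave, once $d$ is large.

The order of the limits matters. If $d$ is fixed and $C$ grows, Theorem 5.1(b) shows that all dents eventually disappear.

We have not found the smallest dimension in which dents occur. In particular, we have not settled the bivariate case between the two ranges of Theorem 5.1. Nor have we shown that $d^2$ is the exact order of the cost at which convexity returns. Finally, although no convex area is optimal when $D^*$ has a dent, we give no lower bound on the excess loss, which may be small.

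## Appendix. Convexity for Large Adjustment Costs.

*Proof of assertion (b) of Theorem 5.1.* We differentiate $W$ along the linear flows that preserve the quartic $Q$ of Section 3.

By (2), $R=\sqrt r\to\infty$ as $C\to\infty$. All estimates below hold for large $R$. The sign $\lesssim$ hides constants independent of $R$. We write $F_1\preceq F_2$ if $F_1\le c_\eta R^\eta F_2$ for every $\eta>0$. Put

$$\mathcal E=\{Y\le r\},\qquad Z=(r-Y)/R,\qquad \zeta=1+|Z| .$$

Then $D^*\subset\mathcal E$. On $\mathcal E$ we have $0\le Z\le R$, and $Z$ is comparable to the distance from $\partial\mathcal E$.

**Time spent near the boundary.** Let $\tau$ be the exit time from $\mathcal E$. For $p>2$ and $x\in\mathcal E$, we claim that

$$S:=E_x\sum_{n<\tau}\zeta(X_n)^{-p}\lesssim1,\qquad E_xZ(X_\tau)^2\lesssim1. \tag{12}$$

The increment of $Z$ from $x$ is $\Delta=-(2x'M\xi+\xi'M\xi)/R$. Each of its moments is bounded uniformly on $\mathcal E$. Hence $E(Z+\Delta)_-^2\lesssim\zeta^{-p}$, and summation gives $E_xZ(X_\tau)^2\lesssim S<\infty$.

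Define $\psi$ by $\psi''(t)=-(1+|t|)^{-p}$ and $\psi(+\infty)=\psi'(+\infty)=0$. Then $\psi'>0$ and $0\le-\psi(t)\lesssim1+t_-$. On $\mathcal E$, Taylor's formula gives

$$\psi(Z)-E\psi(Z+\Delta)\ge\psi'(Z)\,\nu/R+c\,\zeta^{-p}E\min(\Delta^2,1)\gtrsim\zeta^{-p}.$$

The last step uses the first term when $Z\ge R/2$. Otherwise $|Mx|\gtrsim R$, and it uses the second term. Optional stopping now gives $S\lesssim1+\sqrt S$, which proves (12).

Since $\zeta\lesssim R$ on $\mathcal E$, formulae (5) and (12) yield the following rule on $\mathcal E$:

$$g=F+P(1_{D^*}g)\ \text{ and }\ |F|\preceq R^2\zeta^{-2}\quad\text{imply}\quad|g|\preceq R^2. \tag{13}$$

**Position and slope of the boundary.** Put $H=Q-V\ge0$ and $h=PH=Q-W$. Then $H=h$ on $D^*$, and $H=Q=R^2Z^2$ elsewhere.

Using truncations of $\tau$ in (1), we get $H(x)\le E_xQ(X_\tau)\le c_0R^2$ on $\mathcal E$. Hence

$$V\ge R^2(Z^2-c_0)\ \text{ on }\mathcal E,\qquad 0\le Z\le\sqrt{c_0}\ \text{ on }\partial D^* .$$

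With the norm $\|g\|=\sup|g(x)|(1+\operatorname{dist}(x,\mathcal E))^{-4}$, we also have $\|H\|\lesssim R^2$. From $W=Q-PH$ it follows that

$$|\nabla W|+|\nabla^2W|\lesssim R^2\qquad\text{on }\partial D^*. \tag{14}$$

Let $x\in\partial D^*$. Some coordinate has size of order $R$; say $x_1\gtrsim R$. Consider the segments parallel to $e_1$, of a large fixed length, centered within distance one of $x$. Along each of them $V$ falls from at least $R^2$ to zero. Writing $\varphi_d$ for the density of $\xi$ and reflecting in $y_1=0$, we find

$$-\partial_1W(x)\ge\int_{y_1>0}(-\partial_1V)(y)\,\varphi_d(y-x)\,(1-e^{-2x_1y_1})\,dy\gtrsim R^2 .$$

Together with (3), this gives

$$|\nabla W|\gtrsim R^2,\qquad -x'\nabla W\gtrsim R^3\qquad\text{on }\partial D^*. \tag{15}$$

**Interior estimates.** Let $B$ be a matrix with $|B|\lesssim1$ and $MB$ antisymmetric. Define

$$\Omega=(Bx)'\nabla,\qquad \Gamma=\sum B_{ij}\partial_i\partial_j,\qquad \Gamma_1=\Omega\Gamma-\Gamma\Omega .$$

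Then $\Omega Q=0$, and $\Gamma_1$ is a combination of second derivatives with bounded constant coefficients. Gaussian integration by parts gives

$$\Omega P^n=P^n\Omega-n\Gamma P^n. \tag{16}$$

Fix $x\in\mathcal E$ and a small $\eta>0$, and let $n=\lceil\zeta(x)^2R^{-\eta}\rceil$. We have

$$h-P^nH=\sum_{j=1}^{n-1}P^j(H-h).$$

If $n=1$ the sum is empty. If $n>1$, then $H-h$ vanishes on a ball of radius $c\zeta(x)$ about $x$. The Gaussian kernels give mass $O(\exp(-cR^\eta))$ to the complement of that ball. So the derivatives of the sum up to order four are $O(R^{-10})$ at $x$.

The same tail bound gives $|\nabla^iP^ng(x)|\lesssim n^{-i/2}\|g\|$. Using (16), and recalling that $\eta$ is arbitrary, we obtain on $\mathcal E$

$$|\nabla^ih|\preceq R^2\zeta^{-2}\quad(i=2,3,4),\qquad
|\Gamma\Omega h|\preceq(\|\Omega H\|+R^2)\,\zeta^{-2}. \tag{17}$$

**Derivatives along the flow.** The function $H$ is locally Lipschitz, and $\Omega H=1_{D^*}\Omega h$ almost everywhere. By (16),

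$$\Omega h=P(1_{D^*}\Omega h)-\Gamma h .$$

Formulae (13) and (17) give $|\Omega h|\preceq R^2$ on $\mathcal E$, and so $\|\Omega H\|\preceq R^2$. Differentiating the last display gives $|\nabla\Omega h|\preceq R^2$ on $\mathcal E$.

Apply $\Omega$ once more. As a distribution, $\Omega1_{D^*}=(\Omega W/|\nabla W|)\,d\sigma$, where $\sigma$ is surface measure on $\partial D^*$. Since $\Omega W=-\Omega h$, we get

$$\Omega^2h=P(1_{D^*}\Omega^2h)-2\Gamma\Omega h-\Gamma^2h-\Gamma_1h
-\int_{\partial D^*}\varphi_d(\cdot-y)\,\frac{(\Omega h)^2}{|\nabla W|}(y)\,d\sigma(y).$$

By (3), each line parallel to an axis meets $\partial D^*$ at most twice. Hence $\partial D^*$ has area at most $2d$ in any unit cube. By (15) and the position of $\partial D^*$, the integral is $\preceq R^2\zeta^{-2}$ on $\mathcal E$. The other three source terms obey the same bound by (17). Rule (13) now gives

$$|\Omega W|+|\nabla\Omega W|+|\Omega^2W|\preceq R^2\qquad\text{on }\mathcal E, \tag{18}$$

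uniformly in $B$.

**Curvature.** Fix $x\in\partial D^*$ and a unit vector $v$ with $v'Mx=0$. The constant matrix

$$B=\frac{R}{Y(x)}\,(vx'-xv')M$$

is admissible above, and $Bx=Rv$. At the point $x$,

$$\Omega W=R\,\partial_vW,\qquad \nabla\Omega W=R\,(\nabla^2W)v+B'\nabla W,$$

$$\Omega^2W=R^2\partial_v^2W-\frac{R^2\,v'Mv}{Y(x)}\;x'\nabla W .$$

Formulae (14), (15) and (18) therefore give

$$|\partial_vW|\preceq R,\qquad|(\nabla^2W)v|\preceq R,\qquad\partial_v^2W\le-cR .$$

Every tangent vector of $\partial D^*$ at $x$ is a multiple of some $e=v+tx$, with $v$ as above and $t=-\partial_vW/(x'\nabla W)$. By (15), $|tx|\preceq R^{-1}$. Using (14), we get $|\partial_e^2W-\partial_v^2W|\preceq1$, so $\partial_e^2W<0$ for large $R$.

All principal curvatures of $\partial D^*$ are thus positive. The closure of $D^*$ is connected and locally convex, so it is convex by the Tietze–Nakajima theorem. Its interior $D^*$ is convex as well. •
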